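# Tight approximation ratios for outbreak monitoring as a function of infection duration

Claude

*Autonomous unpublished manuscript*

## Abstract

Adhikari et al. proposed detecting healthcare acquired infection (HAI) outbreaks by assigning a daily swabbing rate to each person and location under a budget. Given a list of simulated outbreaks, and assuming perfect tests and independent swabs, their algorithm achieves a 1 − 1/e fraction of the optimal detection probability. We determine the best polynomial-time ratio in this model as a function of how long infections last. If rates may be any numbers in [0,1] and every infection lasts at least d days, a deterministic algorithm achieves (1 − ε)α_d with nearly linearly many arithmetic operations. Here α_d is an explicit constant with α_d ≥ 1 − 1/(ed), and α₂ ≈ 0.828, α₇ ≈ 0.953. Exceeding α_d by any constant is NP-hard. A form of the guarantee holds with no assumption on durations, and we also find the exact threshold for rates restricted to a uniform grid. Finally, if rates are unrestricted and infections persist to the end of the simulation, we bring the expected detection time within 1/(e − 1) + ε ≈ 0.582 days of the optimum. This constant is also best possible unless P = NP.

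## Author summary

A hospital can afford only so many swabs per day, and choosing the best swabbing rates is computationally hard. The known guarantee, about 63% of the best detection probability, is already forced by infections that last a single day. We show that, when rates can be chosen freely, the guarantee rises to nearly 83% for infections of at least two days and to 95% for infections of at least a week. We also show that no efficient method can promise more, unless P = NP.

## Introduction

Testing every patient, worker and surface in a hospital every day is too expensive, so surveillance must be selective. Classical sensor placement chooses a set of nodes to watch constantly [2]. Adhikari, Lewis, Vullikanti, Jiménez and Prakash [1] instead choose a monitoring rate for each node, using simulated *C. difficile* outbreaks as input. Their main guarantee (Lemma 4 of [1]) is that the greedy algorithm HaiDetect is a (1 − 1/e)-approximation for the probability of detection. They give no guarantee for the time of detection.

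The same ratio comes from the general theory of maximization with diminishing returns, on lattices [3, 4] and on continuous domains [5]. To our knowledge it is the best ratio known for this problem. For arbitrary inputs it cannot be improved, because one-day infections encode maximum coverage [6]. However, the usefulness of rates lies in infections that last long enough to be caught by occasional testing, and the existing analysis does not use this.

Ratios above 1 − 1/e are known in other settings. One is bounded curvature [7, 8], but the curvature of the detection objective can equal one however long the infections are. Another is concave coverage, for which Barman, Fawzi and Fermé found the tight Poisson concavity ratio [9]; see [10] for a faster algorithm. There, the reward for an element depends only on the number of chosen sets containing it. Here, it also depends on how the total rate is split among nodes. Cohen et al. [11] and Mahmoody et al. [12] study schedules that draw probes repeatedly from a single distribution, which leads directly to convex programs. Independent swabbing of each node does not. Heavey et al. [13] minimize detection delay over sensor *sets*, and give strong inapproximability results and a polylogarithmic bicriteria algorithm.

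We obtain three results for the model of [1].

1. **Unrestricted rates.** If infections last at least d days, the approximation threshold is α_d = 1 − (0.3238… + o(1))/d. It is reached, up to a factor 1 − ε, in nearly linear time. On arbitrary inputs the same algorithm has ratio (1 − ε)(1 − 1/(e d̄)), where d̄ ≥ 1 is a harmonic mean of durations caught by an optimal solution.
2. **Rates on a grid.** For rates in multiples of 1/K, we find the threshold for every set of permitted durations. It exceeds 1 − 1/e whenever K ≥ 2 and the durations lie in a bounded range that excludes one day.
3. **Detection time.** For unrestricted rates and persistent infections, the best additive error is 1/(e − 1) days. A more general bound covers infections that end or recur.

Several of our tools are known. We optimize an exponential surrogate, which is the detection law of search theory [14] and the Poisson rounding of Dughmi, Roughgarden and Yan [15]. Its 1 − 1/e comparison with probabilistic coverage is used in, for example, [16]. Pairing a Poisson-type bound with a Feige-type reduction follows [9], and our reductions start from a theorem of Ezra, Feldman and Schlesinger [17]. The algorithms use mirror ascent under relative smoothness [18], thresholding as in [19], pipage rounding [20] and partial enumeration [21]. Our contribution is the duration-dependent comparisons, the resulting exact thresholds, and a solver whose running time does not depend on the budget or costs.

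## Materials and methods

### Data

The input has n ≥ 2 nodes (people and locations) and a finite set 𝓘 of cascades on days 1, …, T. Cascade i has weight w_i > 0, and the weights sum to one; in [1] they are equal. The input lists the set γ(v,i) of days on which node v is infected in cascade i. We call τ(v,i) = |γ(v,i)| the *duration* of this infection when it is positive. Let N be the number of pairs with τ(v,i) > 0. We assume N ≥ 1, and ignore nodes and cascades with no infection. Node v has cost c_v > 0, and the budget is B > 0.

### Sensor set and rate selection

Node v is swabbed with probability r_v on each day, independently across nodes and days. It is *caught* in cascade i if it is swabbed on some day of γ(v,i).

The problem in [1] is stated for real rates and analyzed on a lattice, so we treat both cases. Let Ω_K = {0, 1/K, …, 1} for an integer K ≥ 1, and let Ω_∞ = [0,1]. A vector **r** ∈ Ω_Kⁿ is *feasible* if Σ_v c_v r_v ≤ B. We use the conventions 1/∞ = 0 and 0⁰ = 1.

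**Optimizing probability of detection.** The probability that some node is caught is

$$R(\mathbf r)=\sum_{i\in\mathcal I}w_i\Big(1-\prod_v(1-r_v)^{\tau(v,i)}\Big).$$

**Problem 1.** *Find a feasible **r** maximizing R(**r**).*

We write OPT for the maximum.

**Optimizing expected time of detection.** Let D_i be the first day on which an infected node is swabbed in cascade i, with D_i = T if there is no such day. The expected number of days saved is

$$S(\mathbf r)=T-\sum_i w_i\,\mathbb E[D_i]=\sum_i w_i\sum_{t=1}^{T-1}\Pr(D_i\le t).$$

**Problem 2.** *For K = ∞, find a feasible **r** maximizing S(**r**).*

This is the actual expected detection time. Problem 2 of [1] instead replaces each node's waiting time by its mean, and we make no claim about that variant.

### Our methods

All proofs are in S1 Text. The answer to Problem 1 is expressed through the constants

$$q_K(\tau)=\sum_{j=0}^{\tau-1}\Big(1-\frac1K\Big)^j,\qquad \alpha(\tau,K)=\inf_{0<\rho\in\Omega_K}\frac{1-e^{-q_K(\tau)\rho}}{1-(1-\rho)^\tau}.$$

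For unrestricted rates q_∞(τ) = τ, and we abbreviate

$$\alpha_\tau=\alpha(\tau,\infty)=\min_{0<\rho\le1}\frac{1-e^{-\tau\rho}}{1-(1-\rho)^\tau}.$$

**Lemma 1.**

*(a) The sequence α_τ is nondecreasing, α₁ = 1 − 1/e, and α_τ ≥ 1 − 1/(eτ). Moreover,*

$$\lim_{\tau\to\infty}\tau(1-\alpha_\tau)=\max_{s>0}\frac{s^2}{2(e^s-1)}=0.3238\ldots$$

*(b) We have α(τ,K) ≥ 1 − 1/e, with equality exactly when τ = 1 or K = 1. For fixed finite K, α(τ,K) → 1 − 1/e as τ → ∞.*

We begin with the limit on what can be achieved.

**Theorem 1.** *Fix τ ≥ 1, K ∈ {1, 2, …, ∞} and δ > 0. It is NP-hard to approximate Problem 1 within α(τ,K) + δ. This holds even with unit costs, equal weights, and every infection lasting exactly τ consecutive days.*

To match this bound we use the concave surrogate

$$G_K(\mathbf r)=\sum_i w_i\Big(1-\exp\Big(-\sum_v q_K(\tau(v,i))\,r_v\Big)\Big),$$

where q_K(0) = 0. We compare it with a benchmark that credits each detection according to the infections caught:

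$$W_K(\mathbf r)=\sum_i w_i\,\mathbb E\big[\max\{\alpha(\tau(v,i),K): v\text{ is caught in }i\}\big].$$

The maximum of the empty set is zero, and swabbing is imagined to continue after the first detection. By Lemma 1, W_K ≥ (1 − 1/e)R on every instance.

**Lemma 2.** *For every **r** ∈ Ω_Kⁿ, G_K(**r**) ≥ W_K(**r**).*

**Unrestricted rates.** Let A be the matrix with entries a_{iv} = Bτ(v,i)/c_v, and for **x** ≥ 0 put

$$F(\mathbf x)=\sum_i w_i\big(1-e^{-(A\mathbf x)_i}\big).$$

This is G_∞ written in terms of the budget shares x_v = c_v r_v/B. Its gradient can be very large, which slows down ordinary gradient methods. Algorithm 1 therefore spends a small part of the budget to cap the gradient, and then makes multiplicative updates.

**Algorithm 1** (accuracy 0 < ε < 1)

1. Set η = ε/2, θ = η/(4n), **u** = (1/n, …, 1/n) and Λ = F(**u**).
2. Set **b** = 0. For each v in turn, set b_v to the first value among 0, θ, 2θ, 4θ, … for which ∂_vF(**b**) ≤ Λ. If a tried value makes ‖**b**‖₁ > η, double Λ and restart this step.
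3. Set **z** = **u**. Repeat J = ⌈8η⁻² ln n⌉ times: simultaneously multiply each z_v by exp(∂_vF(**b** + **z**)/Λ), and rescale **z** to have sum one.
4. Set **x** = (**b** + **z**)/(1 + η), and return r̂_v = min{1, Bx_v/c_v}.

**Lemma 3.** *For arbitrary positive weights, Algorithm 1 returns a feasible **r̂** with R(**r̂**) ≥ (1 − ε)G_∞(**r**) for every feasible **r**. It uses O(Nε⁻² log² n) operations.*

Here arithmetic operations, comparisons and exponentials have unit cost. In the bit model, the same guarantee is obtained in polynomial time by maximizing F with the ellipsoid method [22].

**Theorem 2 (main result).** *Let K = ∞. On every instance, Algorithm 1 uses O(Nε⁻² log² n) operations and returns a feasible **r̂** with R(**r̂**) ≥ (1 − ε)W_∞(**r**) for every feasible **r**. In particular:*

*(a) If every infection has duration at least d, then*

$$R(\hat{\mathbf r})\ge(1-\varepsilon)\,\alpha_d\,\mathrm{OPT}\ge(1-\varepsilon)\Big(1-\frac1{ed}\Big)\mathrm{OPT}.$$

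*(b) With no assumption on durations, draw a cascade according to the weights and monitor it with an optimal vector. Let L be the longest duration among the caught nodes, and let d̄ = 1/𝔼[1/L | detection]. Then*

$$R(\hat{\mathbf r})\ge(1-\varepsilon)\Big(1-\frac1{e\bar d}\Big)\mathrm{OPT}.$$

*(c) If the cascades containing an infection shorter than d days have total weight π, then R(**r̂**) ≥ (1 − ε)(α_d OPT − π/e).*

The algorithm does not need to know d or d̄. By Theorem 1, the constant α_d in (a) is best possible unless P = NP.

**Rates on a grid.** For finite K, a *step* raises one rate by 1/K. Its *gain* at **r** is Δ_v(**r**) = R(**r** + χ_v/K) − R(**r**), where χ_v is the unit vector of node v.

**Algorithm 2** (accuracy 0 < ε < 1)

1. Set h = ⌈2/ε⌉. Record every feasible grid vector consisting of at most h steps.
2. For each recorded **r**⁰ with exactly h steps:
   - Freeze every v with r⁰_v = 1 or Δ_v(**r**⁰) > R(**r**⁰)/h.
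   - Maximize G_K over real vectors with **r**⁰ ≤ **r** ≤ **1**, cost at most B, and r_v = r⁰_v for frozen v.
   - Round the result to the grid by pipage rounding, as described in S1 Text, and record it.
3. Return the recorded vector with the largest R.

**Theorem 3.** *Let K be finite. For fixed ε, Algorithm 2 runs in polynomial time and returns a feasible grid vector **r̂** with R(**r̂**) ≥ (1 − ε)W_K(**r**) for every feasible grid vector **r**. Hence, if all durations belong to a set 𝒟, its ratio is at least (1 − ε) inf_{τ∈𝒟} α(τ,K). No polynomial-time algorithm exceeds this infimum by a constant unless P = NP.*

**Early detection.** Since S is a sum of detection probabilities, it is itself an objective of Problem 1. The corresponding *expanded instance* has one cascade for each pair (i,t) with 1 ≤ t < T. This cascade has weight w_i and durations |γ(v,i) ∩ [1,t]|. Let G̃ be the surrogate G_∞ of the expanded instance.

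Truncation makes every infection short at its start, so Theorem 2(a) gives only the ratio 1 − 1/e. The next lemma shows that these short initial segments together cost only a constant number of days.

An *episode* is a maximal run of consecutive days in some γ(v,i). Let d be a lower bound on the length of every episode that ends before day T. If there is no such episode, we call the infections *persistent* and read α_d as 1.

**Lemma 4.** *For every **r** ∈ [0,1]ⁿ, G̃(**r**) ≥ α_d S(**r**) − 1/(e − 1).*

**Theorem 4.** *Run Algorithm 1 on the expanded instance with accuracy ε/T. It uses O(NT³ε⁻² log² n) operations, and its output satisfies, for every feasible **r**,*

$$S(\hat{\mathbf r})\ge\alpha_dS(\mathbf r)-\frac1{e-1}-\varepsilon\qquad\text{and}\qquad S(\hat{\mathbf r})\ge(1-\varepsilon)\Big(1-\frac1e\Big)S(\mathbf r).$$

*For persistent infections, its expected detection time therefore exceeds the optimum by at most 1/(e − 1) + ε days.*

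**Theorem 5.** *Fix δ > 0. Unless P = NP, no polynomial-time algorithm for Problem 2 achieves either of the following:*

*(a) additive error 1/(e − 1) − δ on all instances with persistent infections;*

*(b) S(**r̂**) ≥ (α_d + δ) max S − C on all instances whose episodes have length d, for fixed d and C.*

## Results

### Quality of sensors with respect to duration

Table 1 evaluates the thresholds. For unrestricted rates, each entry also applies to all longer durations. For a grid, the threshold for a set of durations is the infimum over that set.

**Table 1. Approximation ratios for Problem 1, rounded to three decimals.** The last two rows are attained up to a factor 1 − ε and are NP-hard to exceed by a constant.

| Duration τ (days) | 1 | 2 | 3 | 5 | 7 | 14 | 30 |
|---|---|---|---|---|---|---|---|
| Guarantee of [1] | 0.632 | 0.632 | 0.632 | 0.632 | 0.632 | 0.632 | 0.632 |
| Unrestricted rates, α_τ | 0.632 | 0.828 | 0.888 | 0.934 | 0.953 | 0.977 | 0.989 |
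| Multiples of 0.1, α(τ,10) | 0.632 | 0.808 | 0.844 | 0.821 | 0.779 | 0.697 | 0.643 |

### Effect of the rate grid

On a fixed grid the threshold first rises and then falls back to 1 − 1/e. For a long infection, even the smallest positive rate makes detection nearly certain, so the problem becomes maximum coverage again. Allowing small rates is therefore necessary for ratios that tend to one as infections lengthen.

### Time of detection

For persistent infections, the error of about 0.582 days does not depend on the number of nodes, the budget or the horizon. In contrast, minimizing delay over sensor sets is hard to approximate even within polynomial factors [13].

## Discussion

The main theorem improves the guarantee of [1] except where improvement is impossible. In Theorem 2(b), d̄ > 1 as soon as an optimal solution catches a multi-day infection with positive probability. Part (c) shows that a few short infections, such as those cut off by the end of a simulation, have only a small effect. For one-day infections we recover 1 − 1/e up to the factor 1 − ε.

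As in [1], we assume perfect tests and a budget that holds in expectation. Our benchmark is the best fixed vector of independent rates on the given cascades. We do not compare with time-varying schedules or bound the error on unseen outbreaks. We have run no experiments, and our results do not imply that HaiDetect performs poorly on hospital data.

## Conclusion

The approximability of rate-based outbreak monitoring is governed by the duration of infections and the resolution of the rates. We determined the threshold for every duration and every uniform grid. With unrestricted rates and infections of at least d days, it is at least 1 − 1/(ed) and can be approached in nearly linear time.

## Supporting information

### S1 Text. Appendix: Proofs

We use two elementary facts. For ρ ∈ Ω_K,

$$1-(1-\rho)^\tau=\rho\sum_{j=0}^{\tau-1}(1-\rho)^j\le q_K(\tau)\rho,\tag{1}$$

because either ρ = 0 or ρ ≥ 1/K. Also, β(ρ) = e^ρ(1 − ρ) has derivative −ρe^ρ, so on [0,1] it satisfies

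$$0\le\beta(\rho)\le1,\qquad 1-\beta(\rho)\le\rho^2e^\rho/2.\tag{2}$$

#### Proof of Lemma 1

**(a)** Substituting s = τρ gives

$$\alpha_\tau=\inf_{s>0}\frac{1-e^{-s}}{1-(1-s/\tau)_+^\tau},$$

since the quotient increases for s ≥ τ. The quantity (1 − s/τ)₊^τ is nondecreasing in τ, and hence so is α_τ. For τ = 1, the quotient (1 − e^{−ρ})/ρ is decreasing, so α₁ = 1 − 1/e.

Let τ ≥ 2 and ψ(ρ) = (1 − e^{−τρ})/(1 − (1 − ρ)^τ). We have ψ < 1 on (0,1], ψ(ρ) → 1 as ρ → 0, and ψ′(1) > 0. The minimum is therefore attained at an interior point ρ, where

$$1-e^{-\tau\rho}=\alpha_\tau\big(1-(1-\rho)^\tau\big),\qquad e^{-\tau\rho}=\alpha_\tau(1-\rho)^{\tau-1}.$$

Combining these equations gives

$$1-\alpha_\tau=e^{-\tau\rho}-\alpha_\tau(1-\rho)^\tau=\rho e^{-\tau\rho}\le\frac1{e\tau}.$$

For the limit, put φ(s) = s²/(2(e^s − 1)). For fixed s, Taylor expansion gives τ(1 − ψ(s/τ)) → φ(s). Thus the lower limit of τ(1 − α_τ) is at least max φ.

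Conversely, with ρ = s/τ, (2) gives

$$e^{-s}-(1-\rho)^\tau=e^{-s}\big(1-\beta(\rho)^\tau\big)\le e^{-s}\tau\rho^2e^\rho/2.$$

Since 1 − (1 − ρ)^τ ≥ 1 − e^{−s}, we obtain τ(1 − ψ(s/τ)) ≤ e^{s/τ}φ(s). The supremum of the right side over s tends to max φ, because e^{s/2}φ(s) → 0 as s → ∞.

**(b)** The case K = ∞ follows from (a), so let K be finite and put s = q_K(τ)ρ. By (1), the quotient defining α(τ,K) is at least (1 − e^{−s})/min{1,s}. This is at least 1 − 1/e, with equality only at s = 1.

Equality in both steps forces s = 1 and (1 − ρ)^τ = 0. Then ρ = 1 and q_K(τ) = 1, so τ = 1 or K = 1. In those two cases ρ = 1 does give equality. The infimum is over a finite set, so the characterization follows.

Finally, at ρ = 1/K the quotient equals (1 − e^{−p})/p with p = 1 − (1 − 1/K)^τ. This tends to 1 − 1/e as τ → ∞. ∎

#### Proof of Theorem 1

For a family of subsets of a finite universe, let f(X) be the fraction of the universe covered by a subfamily X. We use the following extension of Feige's theorem [6].

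> **Proposition** ([17], Proposition 3.2). For every M > 1 and 0 < η < 1/e, given a family and an integer k, it is NP-hard to distinguish between these cases.
>
> YES: some k sets cover the universe.
>
> NO: every X with |X| ≤ Mk satisfies f(X) ≤ 1 − e^{−|X|/k} + η.

Take M = ln(1/η). The NO inequality then holds for every X, since its right side exceeds one when |X| > Mk.

Create a unit-cost node for each set and an equally weighted cascade for each element. Node v is infected on days 1, …, τ of cascade i if its set contains i, and is otherwise uninfected. Fix a rational ρ ∈ Ω_K with ρ > 0, and set B = ρk.

In the YES case, give rate ρ to the k covering sets. This shows

$$\mathrm{OPT}\ge1-(1-\rho)^\tau.\tag{3}$$

In the NO case, take any feasible **r**, and let X be the random set of nodes swabbed during days 1, …, τ. Then R(**r**) = 𝔼f(X), and (1) gives 𝔼|X| ≤ q_K(τ)ρk. By Jensen's inequality,

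$$R(\mathbf r)\le1-e^{-q_K(\tau)\rho}+\eta.\tag{4}$$

Choose ρ and then η so that the ratio of the right sides of (4) and (3) is below α(τ,K) + δ. This is possible by the definition of α(τ,K) and, for K = ∞, continuity. Evaluating R at the output of an (α(τ,K) + δ)-approximation then distinguishes the two cases. ∎

#### Proof of Lemma 2

Consider any finite list of durations τ_j ≥ 1 and rates r_j ∈ Ω_K. Order it so that a_j = α(τ_j,K) is nonincreasing, and put

$$p_j=1-(1-r_j)^{\tau_j},\qquad y_j=1-e^{-q_K(\tau_j)r_j}.$$

By definition y_j ≥ a_j p_j. Also y_j ≤ p_j, since q_K(τ_j) ≤ τ_j and e^{−r} ≥ 1 − r. Therefore

$$1-\prod_j(1-y_j)=\sum_jy_j\prod_{l<j}(1-y_l)\ \ge\ \sum_ja_j\,p_j\prod_{l<j}(1-p_l).\tag{5}$$

Apply this to the infected nodes of one cascade. The product p_j∏_{l<j}(1 − p_l) is the probability that j is the first caught node in the list. The right side of (5) is thus the expected maximum of a_j over caught nodes. Summing with weights w_i proves the lemma. ∎

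#### Proof of Lemma 3

The function F is concave and nondecreasing, F(0) = 0, and each ∂_vF is nonincreasing in every coordinate. Let **x*** maximize F over the probability simplex, and put F* = F(**x***). Then G_∞(**r**) ≤ F* for every feasible **r**. Concavity and **u** ≥ **x***/n give

$$F^*/n\le F(\mathbf u)\le F^*,\qquad F(\mathbf b)\le\max\{1,\|\mathbf b\|_1\}F^*\quad\text{for all }\mathbf b\ge0.$$

*Step 2 succeeds whenever Λ ≥ 4F\*/η.* Imagine running it without the restart rule. This is well defined, because ∂_vF → 0 as b_v → ∞.

If the accepted value is b_v ≥ 2θ, the derivative at b_v/2 exceeded Λ. By concavity, processing v increased F by at least Λb_v/2. All other nodes have b_v ≤ θ. Hence

$$\|\mathbf b\|_1\le n\theta+\frac{2F(\mathbf b)}{\Lambda}\le\frac\eta4+\frac\eta2\max\{1,\|\mathbf b\|_1\}.$$

This rules out ‖**b**‖₁ > 1 and then gives ‖**b**‖₁ ≤ 3η/4. Tried values never exceed accepted values, so no restart occurs.

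Consequently Step 2 ends after O(log(n/η)) passes. Since derivatives only fall as later coordinates are raised, at that point

$$\|\mathbf b\|_1\le\eta,\qquad\Lambda\le8F^*/\eta,\qquad\partial_vF(\mathbf b)\le\Lambda\ \text{ for all }v.\tag{6}$$

*Relative smoothness.* Put H(**z**) = F(**b** + **z**). For **z** > 0 and any vector **g**, Cauchy–Schwarz gives (A**g**)_i² ≤ (A**z**)_i Σ_v a_{iv}g_v²/z_v. Using se^{−s} ≤ 1 and (6),

$$-\mathbf g^{\mathsf T}\nabla^2H(\mathbf z)\,\mathbf g=\sum_iw_ie^{-(A\mathbf b)_i-(A\mathbf z)_i}(A\mathbf g)_i^2\le\sum_v\partial_vF(\mathbf b)\frac{g_v^2}{z_v}\le\Lambda\sum_v\frac{g_v^2}{z_v}.$$

Thus H(**z**) + ΛΣ_v z_v ln z_v is convex. For positive probability vectors **z** and **z**′, it follows that

$$H(\mathbf z')\ge H(\mathbf z)+\nabla H(\mathbf z)\cdot(\mathbf z'-\mathbf z)-\Lambda\,\mathrm{KL}(\mathbf z'\|\mathbf z),\tag{7}$$

where KL is the Kullback–Leibler divergence.

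*Convergence.* We follow the standard argument [18]. Let **z**′ be the update of **z** in Step 3. The quantity ln(z′_v/z_v) − ∂_vH(**z**)/Λ does not depend on v. So for any probability vector **y**,

$$\nabla H(\mathbf z)\cdot(\mathbf y-\mathbf z')=\Lambda\big[\mathrm{KL}(\mathbf y\|\mathbf z)-\mathrm{KL}(\mathbf y\|\mathbf z')-\mathrm{KL}(\mathbf z'\|\mathbf z)\big].$$

Combining this with (7) and H(**y**) ≤ H(**z**) + ∇H(**z**)·(**y** − **z**) gives

$$H(\mathbf y)-H(\mathbf z')\le\Lambda\big[\mathrm{KL}(\mathbf y\|\mathbf z)-\mathrm{KL}(\mathbf y\|\mathbf z')\big].$$

Taking **y** = **z** shows that H never decreases. Now take **y** = **x*** and sum over the J iterations. Since H(**x***) ≥ F* and KL(**x***‖**u**) ≤ ln n, the final **z** satisfies

$$H(\mathbf z)\ge F^*-\frac{\Lambda\ln n}{J}\ge(1-\eta)F^*.$$

*The output.* We have ‖**x**‖₁ ≤ 1, so **r̂** is feasible. By concavity, F(**x**) ≥ H(**z**)/(1 + η) ≥ (1 − ε)F*.

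A cascade containing an infected node with r̂_v = 1 is detected with certainty. In any other cascade no infected node's rate was clipped, so its miss probability is at most e^{−(A**x**)_i}. Hence R(**r̂**) ≥ F(**x**) ≥ (1 − ε)F*.

*Running time.* Maintain the vector A**b**. A pass of Step 2 tries O(log n) values per node, each at a cost proportional to the number of cascades in which that node is infected. A pass thus costs O(N log n). An iteration of Step 3 costs O(N). The total is O(N log n · log(n/ε) + Nε⁻² log n) = O(Nε⁻² log² n). ∎

#### Proof of Theorem 2

The general statement follows from Lemmas 2 and 3. Let **r*** be optimal. Since α_τ is nondecreasing,

$$W_\infty(\mathbf r^*)=\mathrm{OPT}\cdot\mathbb E[\alpha_L\mid\text{detection}].$$

Part (a) follows from L ≥ d, and part (b) from α_L ≥ 1 − 1/(eL). For (c), detection with L < d has probability at most π, and in that event α_d − α_L ≤ 1 − α₁ = 1/e. ∎

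#### Proof of Theorem 3

The gain of a step is

$$\Delta_v(\mathbf r)=\sum_iw_i\Big[(1-r_v)^{\tau(v,i)}-(1-r_v-1/K)^{\tau(v,i)}\Big]\prod_{u\ne v}(1-r_u)^{\tau(u,i)}.$$

It is nonnegative and nonincreasing in every coordinate.

Fix a feasible grid vector **r**. If it has fewer than h steps, it is recorded, and R(**r**) ≥ W_K(**r**). If W_K(**r**) = 0, there is nothing to prove. Assume neither holds.

*The guess.* Build **r**⁰ ≤ **r** by taking h steps from zero, each time choosing a step of largest gain among those that stay below **r**. The successive gains are nonincreasing, so the last is at most R(**r**⁰)/h. Every v with r⁰_v < r_v was available at the last step, and hence has Δ_v(**r**⁰) ≤ R(**r**⁰)/h. No such v is frozen, so **r** lies in the polytope associated with **r**⁰.

The ellipsoid method [22] maximizes G_K over this explicit polytope to additive error ξ in time polynomial in the input size and log(1/ξ). Since G_K(**r**) is positive, it is at least (1 − e^{−1/K}) min_i w_i. Taking ξ to be at most ε/2 times this bound, we obtain in polynomial time a point **r̄** of the polytope with

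$$G_K(\bar{\mathbf r})\ge(1-\varepsilon/2)G_K(\mathbf r)\ge(1-\varepsilon/2)W_K(\mathbf r).\tag{8}$$

*Independent rounding.* Write K r̄_v = j_v + f_v, with j_v an integer and 0 ≤ f_v < 1. Let Φ(**f**) be the expected value of R when each rate is independently (j_v + 1)/K with probability f_v and j_v/K otherwise. Then

$$\Phi(\mathbf f)=\sum_iw_i\Big(1-\prod_vm_{iv}(f_v)\Big),$$

where m_{iv} is the expected probability of missing v in cascade i. It is affine, nonnegative and nonincreasing in f_v.

Let τ = τ(v,i) and ζ = (1 − 1/K)^τ, so that K(1 − ζ) = q_K(τ). Bernoulli's inequality gives (1 − j/K)^τ ≤ ζ^j for 0 ≤ j ≤ K. Therefore

$$m_{iv}(f_v)\le\zeta^{j_v}\big(1-f_v(1-\zeta)\big)\le e^{-(j_v+f_v)(1-\zeta)}=e^{-q_K(\tau)\bar r_v}.$$

It follows that Φ(**f**) ≥ G_K(**r̄**).

*Pipage rounding.* Suppose f_u and f_v both lie strictly between 0 and 1. Moving **f** by t(χ_u/c_u − χ_v/c_v) preserves the cost. Along this line Φ is a quadratic in t. Its leading coefficient is nonnegative, because the slopes of m_{iu} and m_{iv} have a nonnegative product. So we can move to an endpoint, where one of the two coordinates is 0 or 1, without decreasing Φ.

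Repeat until at most one fractional coordinate v remains, and round it down. The resulting grid vector **r**′ is feasible and satisfies **r**′ ≥ **r**⁰. The node v, if it exists, is not frozen. The last rounding therefore loses at most

$$\Delta_v(\mathbf r')\le\Delta_v(\mathbf r^0)\le R(\mathbf r^0)/h\le R(\mathbf r')/h.$$

Thus (1 + 1/h)R(**r**′) ≥ G_K(**r̄**), and (8) gives R(**r**′) ≥ (1 − ε)W_K(**r**).

There are at most (n + 1)^h guesses, each handled in polynomial time. The ratio for 𝒟 follows from the definition of W_K, and its optimality from Theorem 1. ∎

#### Proof of Lemma 4

Fix a cascade. For an episode σ, let r_σ be the rate of its node, and let k_σ(t) be the number of its days in [1,t]. For 0 ≤ t < T, put

$$M_t=\prod_\sigma(1-r_\sigma)^{k_\sigma(t)},\qquad Q_t=\exp\Big(-\sum_\sigma r_\sigma k_\sigma(t)\Big).$$

The cascade contributes Σ_t(1 − M_t) to S and Σ_t(1 − Q_t) to G̃, before weighting. All sums over t run from 1 to T − 1. Since the weights sum to one, it suffices to show

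$$\sum_t(Q_t-M_t)\le(1-\alpha_d)\sum_t(1-M_t)+\frac1{e-1}.\tag{9}$$

On day t, call an episode *finished* if it ended before t, and *active* if it contains t. Factor M_t = M^f M^a and Q_t = Q^f Q^a accordingly. Then

$$Q_t-M_t=(Q^f-M^f)M^a+Q^f(Q^a-M^a).$$

*Finished episodes.* These have length at least d. Applying (5) to them gives 1 − Q^f ≥ α_d(1 − M^f). The first term is therefore at most (1 − α_d)(1 − M^f) ≤ (1 − α_d)(1 − M_t). For persistent infections it is zero.

*Active episodes.* By (2), the second term satisfies

$$Q_t\Big(1-\prod_{\sigma\text{ active}}\beta(r_\sigma)^{k_\sigma(t)}\Big)\le Q_t\sum_{\sigma\text{ active}}\big(1-\beta(r_\sigma)^{k_\sigma(t)}\big).\tag{10}$$

We sum the right side over t, one episode at a time. Fix σ with rate r > 0; episodes with rate zero contribute nothing. Let n_k = Q_t if the k-th day of σ exists and is a day t < T, and let n_k = 0 otherwise. Each day of σ multiplies Q by at most e^{−r}. Hence n_k e^{rk} is nonincreasing in k, while 1 − β(r)^k is nondecreasing.

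Apply Chebyshev's sum inequality to these two bounded sequences, with the probability weights (e^r − 1)e^{−rk} for k ≥ 1. This gives

$$\sum_kn_k\big(1-\beta(r)^k\big)\le\kappa(r)\,(e^r-1)\sum_kn_k,$$

where

$$\kappa(r)=\sum_{k\ge1}\big(e^{-rk}-(1-r)^k\big)=\frac1{e^r-1}-\frac1r+1.$$

We have κ′(r) = 1/r² − 1/(4 sinh²(r/2)) ≥ 0, so κ(r) ≤ κ(1) = 1/(e − 1).

Let λ_t be the total rate of the episodes active on day t. Then Q_{t−1} = e^{λ_t}Q_t, and Σ_{σ active}(e^{r_σ} − 1) ≤ e^{λ_t} − 1. The sum of (10) over t is therefore at most

$$\frac1{e-1}\sum_tQ_t\big(e^{\lambda_t}-1\big)=\frac1{e-1}\sum_t(Q_{t-1}-Q_t)\le\frac1{e-1}.$$

This proves (9). ∎

#### Proof of Theorem 4

The expanded instance has at most NT infected pairs, which gives the running time. By Lemma 3 and G̃ ≤ T,

$$S(\hat{\mathbf r})\ge(1-\varepsilon/T)\,\tilde G(\mathbf r)\ge\tilde G(\mathbf r)-\varepsilon.$$

Lemma 4 now gives the first inequality of the theorem. Lemmas 1 and 2, applied to the expanded instance, give G̃(**r**) ≥ (1 − 1/e)S(**r**) and hence the second. ∎

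#### Proof of Theorem 5

We reuse the construction in the proof of Theorem 1, with K = ∞.

**(a)** Let every infection last from day 1 to day T, and take ρ = 1. In the YES case, detection on day 1 can be made certain. In the NO case, (4) with τ = t shows that under any feasible vector the probability of no detection by day t is at least e^{−t} − η. The expected detection time is then at least

$$1+\sum_{t=1}^{T-1}e^{-t}-T\eta.$$

For a large constant T and a small constant η, this exceeds 1 + 1/(e − 1) − δ. An algorithm with the stated error would distinguish the two cases.

**(b)** Let every infection occupy days 1, …, d, and take T > d. Then (T − d)R ≤ S ≤ TR. Choose ρ and η as in Theorem 1, so that p = 1 − (1 − ρ)^d and p′ = 1 − e^{−dρ} + η satisfy p′ < (α_d + δ)p.

In the YES case the algorithm would return a vector with S ≥ (α_d + δ)(T − d)p − C. In the NO case every feasible vector has S ≤ Tp′. For a large enough constant T the first quantity exceeds the second, which distinguishes the two cases. ∎
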